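# Global convergence and sharp iteration complexity of a derivative-free inexact restoration filter algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the convergence theory of the derivative-free inexact restoration filter algorithm of Ferreira, Karas, Sachine and Sobral. We assume bounded iterates, models with bounded Hessians and first-order accurate gradients, and a monotone norm in the infeasibility measure. The results concern completed iterations, in which restoration has succeeded. For continuously differentiable data, and with no constraint qualification, an infinite run has a feasible accumulation point, and every such point satisfies the approximate gradient projection condition. This holds for both the flat and the slanting filter. All accumulation points are feasible if the filter is slanting or if the steps are bounded by a multiple of the model radius. With Lipschitz derivatives, we determine the worst-case number of iterations that precede a certified point with stationarity measure $O(\varepsilon)$ and infeasibility at most $\varepsilon^2$. It is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ in these two cases, and $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ for the flat filter with unrestricted steps. A variant with null steps and an adaptive slope finds such a point, or reports a restoration failure, within $O(n\varepsilon^{-2})$ objective evaluations in dimension $n$.

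**Keywords:** *Derivative-free optimization; inexact restoration; filter methods; global convergence; worst-case complexity*

**AMS Subject Classification:** 65K05; 90C30; 90C56; 90C60

## 1 Introduction

This paper concerns the convergence and the cost of a derivative-free filter method for the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & c_{\mathcal E}(x)=0\\ & c_{\mathcal I}(x)\le 0,\end{array}\tag{1}$$

with $f,c_i:\mathbb R^n\to\mathbb R$ continuously differentiable. The method may use gradients of the constraints, but only values of $f$.

Inexact restoration methods [15] alternate a step towards feasibility with a step that reduces $f$ on a linearization of the constraints. Their progress can be judged by a merit function or by a filter, either the flat filter of Fletcher and Leyffer [9] or the slanting filter of Chin and Fletcher [6]. For the flat filter, Gonzaga, Karas and Vanti [10] proved that some accumulation point is stationary. They obtained stationarity of all accumulation points by enlarging the filter. Karas, Oening and Ribeiro [13] reached the latter conclusion with the slanting filter, and a general framework appears in [17]. Andreani, Ramos and Secchin [1] obtained a stronger optimality condition by changing the linearization, a direction not pursued here.

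Derivative-free versions were given in [3], with a merit function, and in [7, 8], with filters. The closest work is that of Ferreira, Karas, Sachine and Sobral [8]. Their hypotheses include a Lipschitz gradient and the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point. They prove that one accumulation point is stationary for the flat filter [8, Theorem 3.11], and that all are for the slanting filter [8, Theorem 3.12]. They give no rate.

Rates are known for other globalization strategies. Bounds of order $\varepsilon^{-2}$ hold for inexact restoration with a merit function [4], for a related feasible-direction method [14], and for an objective-function-free method under a full-rank condition [2]. All three use $\nabla f$. Derivative-free bounds of this order are known, for example, for unconstrained [11] and convex-constrained [12] problems. We know of no complexity bound for the inexact restoration filter methods above.

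We keep the iteration of [8] and prove the following for runs with bounded iterates, under the model assumption of [8] and with a monotone norm for the infeasibility.

- Without MFCQ or Lipschitz derivatives, every feasible accumulation point is stationary, for both filters and with no enlargement of the filter (Theorem 3.5). Infeasible accumulation points can occur only for the flat filter with long steps, and there they do occur (Example 3.6).
- With Lipschitz derivatives of $f$ and $c$, we find the exact order of the worst-case number of completed iterations before an $\varepsilon$-solution, as defined in Section 2 (Theorems 4.1 and 4.3). It is $\varepsilon^{-2}\log(1/\varepsilon)$ for the slanting filter and $\varepsilon^{-2}\log^2(1/\varepsilon)$ for the flat filter. Thus the two rules have different complexities, and neither attains the order $\varepsilon^{-2}$ of merit function methods.

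We also show that a modified algorithm needs only $O(n\varepsilon^{-2})$ evaluations of $f$, under the same Lipschitz assumption (Theorem 5.1). As in [8], restoration may fail, and we do not analyze that outcome.

Section 2 recalls the algorithm and Section 3 proves its global convergence. Section 4 contains the upper and lower complexity bounds. Section 5 counts function evaluations, and Section 6 concludes.

## 2 The algorithm

This section restates the method of [8], whose iterates we denote by $x^k$. We assume the following.

**A1** *The functions $f$ and $c_i$, $i\in\mathcal E\cup\mathcal I$, are of class $C^1$ on $\mathbb R^n$.*

**A2** *The iterates $x^k$ are bounded.*

The norm $\|\cdot\|$ is Euclidean. Let $c_i^+=c_i$ for $i\in\mathcal E$ and $c_i^+=\max\{0,c_i\}$ for $i\in\mathcal I$. Infeasibility is measured by $h(x)=\|c^+(x)\|_*$. The norm $\|\cdot\|_*$ is monotone, meaning that $|u|\le|v|$ componentwise implies $\|u\|_*\le\|v\|_*$. Every $\ell_p$ norm qualifies. The paper [8] allows any norm, but relies on an estimate [8, Lemma 3.3] that is stronger than (12) below. We use monotonicity only to prove (12).

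Let $\mathcal L(x)$ be the set of points $x+d$ such that $\nabla c_i(x)^Td=0$ for $i\in\mathcal E$ and $c_i(x)+\nabla c_i(x)^Td\le c_i^+(x)$ for $i\in\mathcal I$. With $\mathcal P$ the orthogonal projection, define

$$\chi(x)=\|\mathcal P_{\mathcal L(x)}(x-\nabla f(x))-x\|.\tag{2}$$

A feasible point $\bar x$ is *stationary* if $\chi(y^l)\to0$ for some sequence $y^l\to\bar x$, possibly constant. This is the notion used in [8]. It is the approximate gradient projection condition of Martínez and Svaiter [16], which implies the KKT conditions under MFCQ.

Write $f^k=f(x^k)$ and $h^k=h(x^k)$. For a fixed $\alpha\in(0,1)$, iterate $i$ defines one of the regions

$$\mathcal R_i=\{x\mid f(x)\ge f^i-\alpha h^i,\ \ h(x)\ge(1-\alpha)h^i\}\qquad\text{(flat filter)},\tag{3}$$

$$\mathcal R_i=\{x\mid f(x)+\alpha h(x)\ge f^i,\ \ h(x)\ge(1-\alpha)h^i\}\qquad\text{(slanting filter)}.\tag{4}$$

We call $i$ an *$h$-iteration* if $f^{i+1}\ge f^i$. The filter $F_k$ is the set of $h$-iterations $i<k$. The region forbidden at iteration $k$ is $\widehat{\mathcal F}_k=\mathcal R_k\cup\bigcup_{i\in F_k}\mathcal R_i$.

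When $h^k>0$, the feasibility phase seeks a point $z^k\notin\widehat{\mathcal F}_k$ with

$$h(z^k)<(1-\alpha)h^k,\qquad \|z^k-x^k\|\le\beta h^k.\tag{5}$$

Such a point exists, for instance, if $x^k$ is within distance $\beta h^k$ of the feasible set.

The optimality phase consists of internal iterations $k_j$. Each has a trust-region radius $\Delta_{k_j}$, a model radius $\delta_{k_j}\le\Delta_{k_j}$ and a model

$$m_{k_j}(z^k+d)=f(z^k)+g_{k_j}^Td+\tfrac12d^TB_{k_j}d.$$

**A3** *There are $\gamma,\sigma>0$ such that every model satisfies $\|B_{k_j}\|\le\gamma$ and $\|g_{k_j}-\nabla f(z^k)\|\le\sigma\delta_{k_j}$.*

Put $\pi_{k_j}=\|\mathcal P_{\mathcal L(z^k)}(z^k-g_{k_j})-z^k\|$. A trial step is any feasible point $d$ of the subproblem

$$\text{minimize } m_{k_j}(z^k+d)\quad\text{subject to } z^k+d\in\mathcal L(z^k),\ \ \|d\|\le\Delta_{k_j}\tag{6}$$

such that, for a fixed $\xi>0$,

$$\mathrm{pred}_{k_j}:=m_{k_j}(z^k)-m_{k_j}(z^k+d)\ \ge\ \xi\pi_{k_j}\min\Big\{\frac{\pi_{k_j}}{1+\|B_{k_j}\|},\ \Delta_{k_j}\Big\}.\tag{7}$$

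Its actual reduction is $\mathrm{ared}_{k_j}=f(z^k)-f(z^k+d)$.

**Algorithm 1** ([8])

Data: $x^0\in\mathbb R^n$; $\alpha,\eta\in(0,1)$; $\beta,\mu,\Delta_{\min}>0$. For $k=0,1,\dots$:

1. *Feasibility phase.* If $h^k=0$, take $z^k=x^k$. Otherwise find $z^k\notin\widehat{\mathcal F}_k$ satisfying (5), or report failure.
2. *Optimality phase.* Choose $\delta_{k_0}=\Delta_{k_0}\ge\Delta_{\min}$. For $j=0,1,\dots$, build $m_{k_j}$ and proceed as follows.
   - **(a)** If $\delta_{k_j}>\mu\pi_{k_j}$, take $\delta_{k_{j+1}}=\delta_{k_j}/2$ and any $\Delta_{k_{j+1}}\in[\delta_{k_{j+1}},\Delta_{k_j}]$.
   - **(b)** Otherwise compute a trial step $d$. If $z^k+d\notin\widehat{\mathcal F}_k$ and $\mathrm{ared}_{k_j}>\eta\,\mathrm{pred}_{k_j}$, accept $x^{k+1}=z^k+d$ and end the phase. If not, halve both radii.
3. *Filter update.* Add $k$ to the filter if $f^{k+1}\ge f^k$.

Iteration $k$ is *completed* if it produces $x^{k+1}$. In that case $d^k$, $\delta_k$, $\Delta_k$ and $\mathrm{ared}_k$ refer to its last internal iteration. A run has *short steps* if $\|d^k\|\le\kappa\delta_k$ for some $\kappa>0$ and all $k$. This holds with $\kappa=1$ when the two radii are kept equal.

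An internal iteration is *$\varepsilon$-critical* if $\max\{\delta_{k_j},\mu\pi_{k_j}\}\le\varepsilon$. Projections are nonexpansive, so A3 then gives

$$\chi(z^k)\le\pi_{k_j}+\sigma\delta_{k_j}\le(\sigma+1/\mu)\,\varepsilon.\tag{8}$$

We call $z^k$ an *$\varepsilon$-solution* if $h(z^k)\le\varepsilon^2$ and some internal iteration $k_j$ is $\varepsilon$-critical. This can be checked without $\nabla f$.

The stopping test of [8] is $\mu\pi_{k_j}<\delta_{k_j}\le\varepsilon$ together with $h(z^k)=0$, so it can hold only at an $\varepsilon$-solution. We have omitted it from Algorithm 1, since it merely truncates the run.

## 3 Global convergence

We assume A1–A3 in this section and begin by fixing constants. Let $h_{\max}\ge1$ and $D$ satisfy $h^k\le h_{\max}$ and $|f^k-f^l|\le D$ for all $k,l$. Let $X$ be a compact convex set containing every point within distance $\beta h_{\max}+1$ of an iterate. Let $C\ge1$ be an upper bound for $\beta\|\nabla f\|$ on $X$. By (5) and (7),

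$$f^{k+1}\le f(z^k)\le f^k+Ch^k.\tag{9}$$

An accepted step has $\mathrm{ared}_k>0$, so every $h$-iteration has $h^k>0$.

By construction, $x^{k+1}\notin\mathcal R_k$, and $x^k\notin\mathcal R_i$ for all $i\in F_k$. With $\bar\alpha=\alpha(1-\alpha)$, both filter rules satisfy

$$x\notin\mathcal R_i\ \text{ and }\ h(x)\ge(1-\alpha)h^i\quad\Longrightarrow\quad f^i-f(x)>\bar\alpha h^i.\tag{10}$$

The gradients are uniformly continuous on $X$. Hence there is a nondecreasing function $\omega\ge0$, with $\omega(t)\to0$ as $t\downarrow0$, such that

$$|f(z+d)-f(z)-\nabla f(z)^Td|\le t\omega(t),\qquad\|c(z+d)-c(z)-\nabla c(z)^Td\|_*\le t\omega(t)\tag{11}$$

whenever $z,z+d\in X$ and $\|d\|\le t$. Suppose also that $z+d\in\mathcal L(z)$, and let $w$ be the remainder vector in the second inequality. Then $|c_i^+(z+d)|\le|c_i^+(z)|+|w_i|$ for every $i$, and therefore

$$h(z+d)\le h(z)+t\omega(t).\tag{12}$$

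The first lemma bounds the total infeasibility of the filter entries of a given order of magnitude.

**Lemma 3.1** *For every $t>0$, the sum of $h^i$ over the $h$-iterations with $(1-\alpha)t<h^i\le t$ is at most $C_0=h_{\max}+D/\bar\alpha$.*

*Proof.* Let $i_1<\dots<i_p$ be such iterations. For $l<p$ we have $x^{i_{l+1}}\notin\mathcal R_{i_l}$ and $h^{i_{l+1}}>(1-\alpha)h^{i_l}$. By (10), $\bar\alpha h^{i_l}<f^{i_l}-f^{i_{l+1}}$. Sum over $l<p$ and use $h^{i_p}\le h_{\max}$. □

Convergence of the objective values for filters of this kind goes back to [10, 13]. We include a proof that covers both rules.

**Lemma 3.2** *If the sequence $(x^k)$ is infinite, then $(f^k)$ converges.*

*Proof.* Let $\bar h_p$ be the supremum of $h^i$ over the $h$-iterations $i\ge p$, or zero if there are none. By Lemma 3.1, only finitely many $h$-iterations have $h^i$ above any given positive number. Thus $\bar h_p\to0$.

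Fix $p<q$. Let $i_1<\dots<i_s=q$ be the indices $i\in[p,q]$ such that $f^i\le f^l$ for all $l\in[i,q]$. Then $f^{i_1}=\min_{p\le i\le q}f^i\le f^p$. For $l<s$, the index $i_l$ is an $h$-iteration, and (9) gives

$$f^{i_l}\le f^{i_{l+1}}=\min_{i_l<i\le q}f^i\le f^{i_l}+Ch^{i_l}.$$

The left inequality and (10) force $h^{i_{l+1}}<(1-\alpha)h^{i_l}$. Summing a geometric series, we obtain $f^q\le f^p+C\bar h_p/\alpha$. Hence $\limsup_qf^q\le\liminf_pf^p$, and the sequence is bounded. □

The next lemma shows when an increase in $h$ must be paid for by a decrease in $f$. Write $v_k=\max\{0,f^k-f^{k+1}\}$.

**Lemma 3.3** *For the slanting filter, $h^{k+1}\le(1-\alpha)h^k+v_k/\alpha$. For either filter with short steps, there is a constant $C_1$ such that*

$$h^{k+1}\le(1-\alpha)h^k+\zeta_k\,\omega(\zeta_k),\qquad\text{where }\zeta_k=\sqrt{C_1v_k}.$$

*Proof.* We may assume $h^{k+1}\ge(1-\alpha)h^k$. For the slanting filter, $x^{k+1}\notin\mathcal R_k$ then gives $\alpha h^{k+1}<v_k$.

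For either filter, (10) gives $\bar\alpha h^k<v_k$, so $\mathrm{ared}_k\le(1+C/\bar\alpha)v_k$ by (9). With short steps, the accepting internal iteration has $\pi_{k_j}\ge\delta_k/\mu\ge\|d^k\|/(\kappa\mu)$. By (7),

$$\mathrm{ared}_k\ge\frac{\eta\xi\,\|d^k\|^2}{\kappa\mu\max\{1,\kappa\mu(1+\gamma)\}}.$$

Thus $\|d^k\|^2\le C_1v_k$ for a constant $C_1$. Now apply (12) and $h(z^k)\le(1-\alpha)h^k$. □

We next prove a quantitative form of the efficiency condition of [8, 10, 17]. It involves only the point $z^k$. It therefore needs no continuity of the map $\mathcal L(\cdot)$, which is where MFCQ enters the step analysis of [8].

Put $\bar\rho=2C/\alpha$ and $C_2=\max\{1,4\mu\bar\rho/(\eta\xi)\}$. Given $0<\varepsilon\le\min\{1,\Delta_{\min}\}$, choose $\tau=\tau(\varepsilon)>0$ so small that $\bar r=C_2\tau/\varepsilon$ satisfies

$$\bar r\le\min\Big\{\varepsilon,\frac{\varepsilon}{\mu(1+\gamma)}\Big\},\qquad\omega(\bar r)+(\sigma+\gamma)\bar r\le\frac{(1-\eta)\xi\varepsilon}{2\mu},\qquad\omega(\bar r)\le\frac{\alpha\varepsilon}{C_2}.\tag{13}$$

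In particular, $\tau\le\varepsilon^2$. With $\min\emptyset=+\infty$, define

$$H_k=\min\{(1-\alpha)h^i\mid i\in F_k,\ (1-\alpha)h^i>h^k\},\qquad u_k=\min\{\tau,H_k\},\qquad r_k=\frac{C_2u_k}{\varepsilon}.$$

Note that $H_k>h^k$ and $0<r_k\le\bar r$.

**Lemma 3.4** *Suppose that $h^k\le\tau$.*

*(i) If none of the internal iterations $k_0,\dots,k_j$ is $\varepsilon$-critical or accepts a point, then $\Delta_{k_j}>r_k$ and $\Delta_{k_{j+1}}>r_k/2$.*

*(ii) If iteration $k$ is completed with no $\varepsilon$-critical internal iteration, then*

$$f^k-f^{k+1}\ge\tfrac12\mathrm{ared}_k\ge u_k\ge h^k\qquad\text{and}\qquad\mathrm{ared}_k\ge\frac{\eta\xi\varepsilon}{\mu}\min\Big\{\frac{\varepsilon}{\mu(1+\gamma)},\|d^k\|\Big\}.$$

*Proof.* Write $u=u_k$ and $r=r_k$, and note that $h^k\le u$.

(i) We have $\Delta_{k_0}\ge\varepsilon\ge r$, so by induction we may assume $\Delta_{k_j}>r/2$. In case (a), $\delta_{k_j}>\varepsilon\ge r$, which gives both conclusions.

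In case (b), $\pi_{k_j}>\varepsilon/\mu$. By (7) and (13),

$$\eta\,\mathrm{pred}_{k_j}\ge\frac{\eta\xi\varepsilon}{\mu}\min\Big\{\frac{\varepsilon}{\mu(1+\gamma)},\Delta_{k_j}\Big\}\ge\frac{\eta\xi\varepsilon r}{2\mu}\ge2\bar\rho u.\tag{14}$$

Since a refusal halves the radius, it suffices to show that the trial point $y$ is accepted when $\Delta_{k_j}\le r$.

In that situation $y\in X$ and $\mathrm{pred}_{k_j}\ge\xi\varepsilon\Delta_{k_j}/\mu$. By A3, (11) and (13),

$$|\mathrm{ared}_{k_j}-\mathrm{pred}_{k_j}|\le\big(\omega(r)+(\sigma+\gamma)r\big)\Delta_{k_j}<(1-\eta)\,\mathrm{pred}_{k_j}.$$

So $\mathrm{ared}_{k_j}>\eta\,\mathrm{pred}_{k_j}$. From (9) and (14) we get $f(y)<f^k+Cu-2\bar\rho u\le f^k-\bar\rho u$. From (12) and (13) we get

$$h(y)\le(1-\alpha)h^k+r\omega(r)\le(1-\alpha)h^k+\alpha u.$$

Since $h^k\le u\le H_k$ and $h^k<H_k$, it follows that

$$h(y)<H_k\qquad\text{and}\qquad f(y)+\bar\rho\max\{h^k,h(y)\}<f^k.\tag{15}$$

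As $\bar\rho>\alpha$, this gives $y\notin\mathcal R_k$ for both rules.

Now let $i\in F_k$. If $h^k<(1-\alpha)h^i$, then $h(y)<H_k\le(1-\alpha)h^i$, so $y\notin\mathcal R_i$. Otherwise $x^k\notin\mathcal R_i$ implies $f^k<f^i-\alpha h^i$ for the flat filter and $f^k<f^i$ for the slanting filter. In both cases (15) gives $y\notin\mathcal R_i$. Hence $y$ is accepted.

(ii) By (i) and $\Delta_{k_0}\ge r$, the accepting internal iteration has radius greater than $r/2$, so (14) applies to it. This yields the last inequality of the statement and $\mathrm{ared}_k\ge2\bar\rho u\ge2Cu$. The remaining inequalities follow from (9) and $C\ge1$. □

We can now state the convergence theorem.

**Theorem 3.5** *Assume A1–A3, and let Algorithm 1 generate an infinite sequence $(x^k)$ with either filter.*

*(i) The sequence has a feasible accumulation point, and every feasible accumulation point is stationary.*

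*(ii) If the filter is slanting or the steps are short, then $h^k\to0$, and so every accumulation point is stationary.*

*Proof.* By Lemma 3.2, $f^k-f^{k+1}\to0$.

(i) If $\liminf h^k>0$, then (10) gives $h^{k+1}<(1-\alpha)h^k$ for all large $k$, a contradiction. So a feasible accumulation point exists.

Suppose that a feasible accumulation point $\bar x$ is not stationary. For some $\varepsilon\in(0,\min\{1,\Delta_{\min}\}]$ we then have $\chi>(\sigma+1/\mu)\varepsilon$ on a neighborhood of $\bar x$. By (5) and the continuity of $h$, there is $R>0$ such that $\|x^k-\bar x\|\le R$ implies that $h^k\le\tau$ and that $z^k$ lies in this neighborhood. By (8), Lemma 3.4(ii) applies to every such $k$.

Along these indices $\mathrm{ared}_k\le2(f^k-f^{k+1})\to0$, so the minimum in Lemma 3.4(ii) eventually equals $\|d^k\|$. Put $M=\beta+2\mu/(\eta\xi\varepsilon)$. For all large $k$ with $\|x^k-\bar x\|\le R$, we obtain

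$$\|x^{k+1}-x^k\|\le\beta h^k+\|d^k\|\le M(f^k-f^{k+1}).$$

Choose $p$ large with $\|x^p-\bar x\|\le R/2$ and $M|f^p-f^k|\le R/2$ for all $k\ge p$. Summing the last display shows, by induction, that $\|x^k-\bar x\|\le R$ for all $k\ge p$.

Consequently $f^k-f^{k+1}\ge u_k>0$ for all $k\ge p$, and the filter remains equal to $F_p$. Then $u_k$ is bounded away from zero, which contradicts $f^k-f^{k+1}\to0$.

(ii) Lemma 3.3 and $v_k\to0$ give $\limsup h^k\le(1-\alpha)\limsup h^k$. □

The word "feasible" cannot be dropped from part (i), even when MFCQ holds.

**Example 3.6** Minimize $x_1^2/2$ subject to $x_2^2+x_3^2-1=0$, starting at $(1,1,0)$. Use the flat filter with $\beta\ge1$, $\xi\le3/4$ and $\Delta_{\min}=2$. Restore by orthogonal projection, take exact model gradients and $B_{k_j}=\mathrm{diag}(2,0,0)$, and keep $\Delta_{k_j}=2$.

Write $z^k=(t,w)$, where $t=2^{-k}$ and $\|w\|=1$, and let $w^\perp$ be a unit vector orthogonal to $w$. Take the step $(-t/2,w^\perp)$ for even $k$ and $(-t/2,0)$ for odd $k$. Both solve (6) exactly and satisfy (7), with $\mathrm{pred}=t^2/4$ and $\mathrm{ared}=3t^2/8$.

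The objective decreases strictly, so the filter stays empty. For even $k$ we have $h^k=0$ and $\mathcal R_k=\{x\mid f(x)\ge f^k\}$. For odd $k$ we have $h^k=1$, and the restored and trial points are feasible. All steps are therefore accepted, and every accumulation point of the odd iterates is infeasible.

## 4 Worst-case complexity

To obtain rates we add one assumption.

**A4** *The derivatives of $f$ and $c$ are Lipschitz continuous on $X$. Thus (11) holds with $\omega(t)=Lt$ for some $L>0$.*

The conditions (13) are now linear in $\bar r/\varepsilon$. We may therefore take $\tau=\theta\varepsilon^2$, with $\theta\in(0,1]$ independent of $\varepsilon$ and of $\Delta_{\min}$.

**Theorem 4.1** *Assume A1–A4 and let $0<\varepsilon\le\min\{1,\Delta_{\min}\}$. Suppose that Algorithm 1 completes iterations $0,\dots,N-1$ and that none of $z^0,\dots,z^{N-1}$ is an $\varepsilon$-solution.*

*(i) If the filter is slanting or the steps are short, then $N\le C_4\,\varepsilon^{-2}\log(2/\varepsilon)$.*

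*(ii) In all cases, $N\le C_4\,\varepsilon^{-2}\log^2(2/\varepsilon)$.*

*The constant $C_4$ depends only on $\alpha,\eta,\mu,\xi,\gamma,\sigma,L,C,D,h_{\max}$ and, for short steps, on $\kappa$.*

*Proof.* Let $k<N$ satisfy $h^k\le\tau$. Then $h(z^k)\le\varepsilon^2$, so no internal iteration of $k$ is $\varepsilon$-critical. By Lemma 3.4, $k$ is not an $h$-iteration. Hence every $i\in F_N$ has $h^i>\tau$. It follows that $u_k\ge(1-\alpha)\tau$ for all $k\le N$, and that

$$v_k\ge(1-\alpha)\tau\qquad\text{whenever }k<N\text{ and }h^k\le\tau.\tag{16}$$

Let $b$ be the number of integers $l\ge0$ with $(1-\alpha)^lh_{\max}>\tau$. Then

$$b\le1+\alpha^{-1}\log(h_{\max}/\tau)=O(\log(2/\varepsilon)).$$

The interval $(\tau,h_{\max}]$ is covered by $b$ intervals of the form $((1-\alpha)t,t]$. By (9) and Lemma 3.1,

$$V:=\sum_{k<N}v_k\le D+C\sum_{i\in F_N}h^i\le D+CC_0b.\tag{17}$$

(i) Lemma 3.3 gives $h^{k+1}\le(1-\alpha)h^k+C_3v_k$, with $C_3=1/\alpha$ or $C_3=LC_1$. Summation yields $\sum_{k<N}h^k\le(h_{\max}+C_3V)/\alpha$. Counting separately the iterations with $h^k\le\tau$ and those with $h^k>\tau$, we get from (16) that

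$$N\le\frac{V}{(1-\alpha)\tau}+\frac1\tau\sum_{k<N}h^k.\tag{18}$$

With (17), this proves (i).

(ii) At most $V/(\bar\alpha\tau)$ iterations have $v_k\ge\bar\alpha\tau$. By (16) and (10), each of the others has $h^k>\tau$ and $h^{k+1}<(1-\alpha)h^k$. At most $b$ iterations of the latter kind can be consecutive. Hence $N\le(b+1)\big(1+V/(\bar\alpha\tau)\big)$, and (17) proves (ii). □

We now show that both logarithmic factors are necessary. As in the lower bounds of Cartis, Gould and Toint [5], we prescribe the iterates and recover the functions by Hermite interpolation.

A *move* is a triple $(t,p,e)$. It consists of a step length $t\in(0,\Delta_{\min}]$, a decrease $p>0$ of the objective, and an increment $e\in\mathbb R^2$ of the constraint values. Its *slope* is $\lambda=p/t$.

**Lemma 4.2** *Let $Q\ge1$, and let $(t_k,p_k,e_k)$, $0\le k<N$, be moves with slopes $\lambda_k$. Put $\lambda_N=0$ and $s_k=\sum_{l<k}t_l$. Suppose that, for all $k<N$,*

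$$\mu\lambda_k\le t_k,\qquad\mu\lambda_{k+1}\le Qt_k,\qquad\|e_k\|_\infty\le Qt_k^2/\mu.\tag{19}$$

*Then there are $C^1$ functions $P:\mathbb R\to\mathbb R$ and $\varphi:\mathbb R\to\mathbb R^2$, vanishing at $0$, such that*

$$P(s_{k+1})=P(s_k)-p_k,\quad\varphi(s_{k+1})=\varphi(s_k)+e_k\quad(k<N),$$

$$P'(s_k)=-\lambda_k,\quad\varphi'(s_k)=0\quad(k\le N).$$

*The functions $P'$, $\varphi_1'$ and $\varphi_2'$ are bounded by $2Q\Delta_{\min}/\mu$ and have Lipschitz constant $6Q/\mu$.*

*Proof.* For $s=s_k+\vartheta t_k$ with $\vartheta\in[0,1]$, set

$$P(s)=P(s_k)-p_k\vartheta+(\lambda_{k+1}-\lambda_k)\,t_k\,\vartheta^2(1-\vartheta),\qquad\varphi(s)=\varphi(s_k)+\vartheta^2(3-2\vartheta)\,e_k.$$

Extend both functions affinely outside $[0,s_N]$. The interpolation conditions follow by differentiation.

By (19), $|\lambda_{k+1}-\lambda_k|\le Qt_k/\mu$. On $[s_k,s_{k+1}]$ this gives $|P'|\le(1+Q)t_k/\mu$ and $|P''|\le4Q/\mu$. Likewise, $\|\varphi'\|_\infty\le3Qt_k/(2\mu)$ and $\|\varphi''\|_\infty\le6Q/\mu$. □

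**Theorem 4.3** *Fix $\alpha,\eta\in(0,1)$, $\beta,\mu,\Delta_{\min}>0$ and $\xi\in(0,1]$, and let $h$ be defined by an $\ell_p$ norm. There is $C_5>0$ with the following property. For every sufficiently small $\varepsilon>0$, there are problems with three variables and two equality constraints, and runs of Algorithm 1 on them, whose first $\varepsilon$-solution $z^N$ satisfies, respectively:*

*(i) $N\ge C_5\,\varepsilon^{-2}\log(1/\varepsilon)$, for either filter, with equal radii and feasible restored points;*

*(ii) $N\ge C_5\,\varepsilon^{-2}\log^2(1/\varepsilon)$, for the flat filter.*

*These runs satisfy A1–A4 with $\gamma,\sigma,L,C,D,h_{\max}$ independent of $\varepsilon$. They use linear models with exact gradients and exact solutions of (6). The singular values of the constraint Jacobian are everywhere at least $1/\beta$.*

*Proof.* **The problem.** Given moves satisfying (19), take $P$ and $\varphi$ from Lemma 4.2. For $(s,y)\in\mathbb R\times\mathbb R^2$, consider

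$$\text{minimize }\ P(s)+3y_1/\beta\qquad\text{subject to }\ c(s,y)=\varphi(s)-y/\beta=0,$$

with $x^0=0$. The Jacobian is $(\varphi'(s),-I/\beta)$, which has the stated property.

Restoration will change only $y$. If $z^k$ has first coordinate $s_k$, then $\mathcal L(z^k)$ is the line through $z^k$ parallel to the $s$-axis, and $\pi_{k_j}=\lambda_k$. Take $\Delta_{k_0}=\Delta_{\min}$, and in case (a) take $\Delta_{k_{j+1}}=\max\{\delta_{k_{j+1}},t_k\}$.

Since $0<\mu\lambda_k\le t_k$, the first trial step is computed with radius $t_k$ and equals $(t_k,0,0)$. It satisfies (7), has $\mathrm{ared}=\mathrm{pred}=p_k$, and adds $e_k$ to $c$. The algorithm thus performs the prescribed moves, provided that no restored or trial point is forbidden.

**The scales.** Fix a power of two $q\ge2$ such that $Q=q^2$ satisfies $(1-\alpha)Q>1$. Let $J$ be the largest integer with $q^{-J}\Delta_{\min}>\varepsilon\max\{1,\sqrt\mu\}$. Take $\varepsilon$ so small that $J\ge2$. For $0\le i\le J$, put

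$$\ell_i=q^{i-J}\Delta_{\min},\qquad a_i=\ell_i^2/\mu=Q^ia_0.$$

Then $\ell_0>\varepsilon$, $a_0>\varepsilon^2$ and $a_J=\Delta_{\min}^2/\mu$. Moreover, $Q^J=\Theta(\varepsilon^{-2})$ and $J=\Theta(\log(1/\varepsilon))$.

Restoration sets $c_1$ to zero. It divides $c_2$ by $Q$ if $c_2>a_0$, and sets $c_2$ to zero otherwise. At each iterate below, $c\ge0$ and at most one component of $c$ is nonzero. Hence (5) holds, and restoration increases $f$ by exactly $3c_1$.

**The run for (i).** Define the moves

$$S_i=(\ell_i,a_i,(0,0)),\qquad K_i=(\ell_i,a_i,(a_i,0)).$$

For $1\le i\le J$, let the block $E_i$ consist of $n_i$ copies of $S_0$, followed by $S_1,\dots,S_{i-1},K_i$, where

$$n_i=3Q^i-(Q+\dots+Q^i)\ge\tfrac53Q^i.$$

The moves of $E_i$ reduce $f$ by $3a_i$ in total. The next restoration increases $f$ by $3a_i$, so the block makes no net progress.

The run has stages $\nu=0,\dots,Q^J-1$. Stage $\nu$ performs $E_i$ for each $i\in\{1,\dots,J\}$ such that $Q^i$ divides $\nu$, in increasing order, and then one move $S_0$.

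Every move has $\mu\lambda=t$, and consecutive lengths grow by a factor of at most $q$. So (19) holds. Each $\ell_i/\Delta_{\min}$ is a power of $1/2$, so the two radii always coincide.

Each block of stage $\nu$ starts from a restored point with $f=-\nu a_0$. The only infeasible iterates are the endpoints of the moves $K_i$, at which

$$(f,h)=(-\nu a_0-3a_i,\ a_i).\tag{20}$$

Only these can enter the filter. Throughout the run, $-4a_J\le f^k\le0$ and $h^k\le a_J$. Together with Lemma 4.2, this shows that all the constants are independent of $\varepsilon$.

We check that no point is forbidden. A feasible point lies in no region $\mathcal R_l$ with $h^l>0$. This covers the points produced by restoration. It also covers the endpoints of the moves $S_i$, because such a move reduces $f$ below $f^k$ when $h^k=0$.

A move $K_i$ starts at a feasible iterate and reduces $f$ by $a_i>\alpha a_i$, so its endpoint is outside $\mathcal R_k$. Now compare (20) with an earlier pair $(-\nu'a_0-3a_l,\ a_l)$, where $\nu'\le\nu$.

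- If $l>i$, then $a_i<(1-\alpha)a_l$.
- If $l=i$, then $\nu-\nu'\ge Q^i$, so the new objective value is lower by at least $a_i$.
- If $l<i$, the new objective value is lower by at least $3(a_i-a_l)\ge a_i$.

In the last two cases $a_i>\alpha\max\{a_i,a_l\}$. The endpoint is therefore acceptable under both (3) and (4).

Let $N$ be the number of moves. For $k<N$ we have $\mu\pi_{k_j}\ge\ell_0>\varepsilon$, so $z^k$ is not an $\varepsilon$-solution. The point $z^N$ is feasible with $\chi(z^N)=0$, so it is one. The block $E_i$ occurs $Q^{J-i}$ times, and hence

$$N\ge\sum_{i=1}^JQ^{J-i}n_i\ge JQ^J.$$

This proves (i).

**The run for (ii).** For $2\le i\le J$, let $W_i$ be the following list of $i+1$ moves:

$$(\ell_0,\ a_0,\ (0,a_1)),\qquad(\ell_{i-1},\ a_1,\ (0,a_{i-1}-a_0)),\qquad\text{then }i-1\text{ copies of }\Big(\ell_0,\ \frac{a_0}{i-1},\ (0,0)\Big).$$

Starting from a feasible restored point, these moves end at iterates where $c_2$ equals

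$$a_1,\ a_{i-1},\ a_{i-2},\ \dots,\ a_0.$$

The next restored point is feasible again. The objective decreases by $(Q+2)a_0$ in total, and these restorations do not change it.

In every block $E_i$ with $i\ge2$, keep the first $Q^i$ copies of $S_0$. Replace the next $(Q+2)Q^{i-2}$ copies by $Q^{i-2}$ copies of $W_i$. Since $(Q+2)Q^{i-2}<\frac23Q^i$, at least one move $S_0$ remains after them.

Each new move satisfies the first and third conditions in (19). Each also has $\mu\lambda\le\ell_1\le Q\ell_0$, as does $S_0$, so the second condition persists. The pairs (20) and the bounds on $f^k$ and $h^k$ are unchanged.

An iteration that starts with $c_2>0$ reduces $f$, so the filter still contains only pairs of the form (20). The old moves are therefore accepted as before. It remains to examine the points of a list $W_i$ in stage $\nu$.

First consider $\mathcal R_k$. The first move has $h^k\le a_0$ and reduces $f$ by $a_0$. The second has $h^k=a_1$ and reduces $f$ by $a_1$. In both cases the decrease exceeds $\alpha h^k$, so (3) does not forbid the endpoint. The other endpoints, and the points produced by restoration, have $h\le h^k/Q<(1-\alpha)h^k$.

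Next consider a filter entry $(-\nu'a_0-3a_l,\ a_l)$ with $\nu'\le\nu$. All points of $W_i$ satisfy $h\le a_{i-1}$ and $f\le-\nu a_0-a_i$. If $l\ge i$, then $h<(1-\alpha)a_l$. If $l<i$, then

$$f\le-\nu a_0-4a_l<-\nu'a_0-3a_l-\alpha a_l.$$

So none of these points is forbidden.

The first move of $W_i$ has $\mu\pi_{k_j}=\ell_0>\varepsilon$. The others start from restored points with $h(z^k)\ge a_0>\varepsilon^2$. Hence no $\varepsilon$-solution occurs before the end of the run, and

$$N\ge\sum_{i=2}^JQ^{J-i}\,Q^{i-2}\,(i+1)\ge\tfrac12J^2Q^{J-2}.$$

This proves (ii). □

Both lower bounds also hold under the stopping test of [8], since that test can be met only at an $\varepsilon$-solution. Part (i) does not depend on the feasibility tolerance, because $\chi(z^k)>\varepsilon/\mu$ for all $k<N$. Part (ii) uses the tolerance $\varepsilon^2$. The diameter of $X$, which does not enter Theorem 4.1, grows in these examples as $\varepsilon\to0$.

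## 5 Implementation and number of evaluations

Theorem 4.1 does not limit the number of internal iterations. Indeed, case (a) can repeat forever at an infeasible $z^k$ with $\chi(z^k)=0$. A bound on evaluations therefore needs a safeguard.

Fix $\varepsilon\in(0,1]$, take $\Delta_{\min}=\varepsilon$, and stop as soon as an $\varepsilon$-solution is detected. We consider three rules.

**R1** (radii and models). Keep $\Delta_{k_j}=\delta_{k_j}$. Choose $\Delta_{k_0}\in[\varepsilon,1]$, with $\Delta_{k_0}\le\max\{\varepsilon,2\Delta_{k-1}\}$ for $k\ge1$. Compute $g_{k_j}$ by forward differences with increment $\delta_{k_j}/\sqrt n$, a scaling familiar from [11]. Choose $B_{k_j}$, with $\|B_{k_j}\|\le\gamma$, without further evaluations.

**R2** (null step). If internal iteration $k_j$ accepts no point and $\Delta_{k_j}\le\min\{\varepsilon,h^k/\varepsilon\}$, end the optimality phase with $x^{k+1}=z^k$.

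**R3** (adaptive slope). Let $\rho_{-1}=1$. Put $\rho_k=\rho_{k-1}$ if $h^k=0$, and otherwise

$$\rho_k=\max\Big\{\rho_{k-1},\ \frac{2\,(f(z^k)-f^k)}{\alpha h^k}\Big\}.$$

In case (b), also refuse a trial point $y$ if $h(y)\ge(1-\alpha)h^k$ and $f(y)+\rho_kh(y)\ge f^k$.

Rule R1 only fixes choices that Algorithm 1 leaves open, whereas R2 and R3 modify the algorithm. Rule R3 and the potential function used below are adapted from merit function methods [4, 14, 15].

**Theorem 5.1** *Assume A1, A2 and A4, and suppose that the feasibility phase evaluates $f$ only at $z^k$. With either filter and rules R1–R2, the algorithm stops, at an $\varepsilon$-solution or with a failure of the feasibility phase, after $O(n\varepsilon^{-2}\log(2/\varepsilon))$ evaluations of $f$. With R1–R3 the bound is $O(n\varepsilon^{-2})$. The implied constants depend only on $\alpha,\eta,\mu,\xi,\gamma,L,C,D,h_{\max}$.*

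*Proof.* By (11), each component of $g_{k_j}$ has error at most $L\delta_{k_j}/\sqrt n$. So A3 holds with $\sigma=L$.

A null step occurs only when $h^k>0$. It satisfies (9), $x^{k+1}\notin\widehat{\mathcal F}_k$ and $h^{k+1}<(1-\alpha)h^k$. Hence Lemmas 3.1 and 3.3 remain valid.

Lemma 3.4 also remains valid. By (9) we have $\rho_k\le\bar\rho$, so R3 does not refuse a point satisfying (15). In the situation of part (i) we have $\Delta_{k_j}>r_k\ge h^k/\varepsilon$, so R2 is not triggered.

The steps are short, and the proof of Theorem 4.1(i) applies. Thus the number $N$ of completed iterations is $O(\varepsilon^{-2}\log(2/\varepsilon))$.

Under R3, we claim that every completed iteration satisfies

$$f^{k+1}+\rho_kh^{k+1}\le f^k+(1-\alpha/2)\rho_kh^k.$$

If $h^{k+1}<(1-\alpha)h^k$, this follows from $f^{k+1}\le f(z^k)\le f^k+\alpha\rho_kh^k/2$. Otherwise R3 makes the left side smaller than $f^k$.

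For $k\le N$, put $\Phi_k=(f^k-\min_{l\le N}f^l)/\rho_{k-1}+h^k\ge0$. Since $\rho_k\ge\rho_{k-1}$, the claim gives $\Phi_{k+1}\le\Phi_k-\alpha h^k/2$. Therefore

$$\sum_{k<N}h^k\le2(D+h_{\max})/\alpha.$$

The first inequality in (17) now bounds $V$ by a constant, and (18) gives $N=O(\varepsilon^{-2})$.

It remains to count internal iterations, including those of iteration $N$ if its optimality phase is reached. Put $\theta'=(1-\alpha)\theta/2$. We show that every radius used is at least $\theta'\varepsilon$.

- If $h^k\le\tau$, an $\varepsilon$-critical internal iteration stops the algorithm. By Lemma 3.4(i) and $u_k\ge(1-\alpha)\tau$, all radii exceed $r_k/2\ge\theta'\varepsilon$.
- If $h^k>\tau$, the first radius is at least $\varepsilon$. By R2, a further internal iteration takes place only if the current radius exceeds $\min\{\varepsilon,h^k/\varepsilon\}\ge\theta\varepsilon$.

In particular, every optimality phase is finite. Let $\Delta_k$ be the last radius used in iteration $k$. That iteration has $1+\log_2(\Delta_{k_0}/\Delta_k)$ internal iterations, and R1 gives $\Delta_{k_0}\le\Delta_{k-1}/\theta'$ for $k\ge1$. The sum over $k$ telescopes and is at most

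$$N+1+N\log_2\frac1{\theta'}+\log_2\frac1{\theta'\varepsilon}.$$

Each internal iteration uses at most $n+1$ evaluations. The only other evaluations are at $x^0$ and at the points $z^k$. Both bounds follow. □

## 6 Conclusions

For infinite runs satisfying A1–A3, with a monotone norm, the convergence theorems of [8] need neither MFCQ nor a Lipschitz gradient. For the flat filter, stationarity extends from one accumulation point to every feasible one. It extends to all of them when the steps are short.

With Lipschitz derivatives, the worst-case number of completed iterations before an $\varepsilon$-solution has exact order $\varepsilon^{-2}\log(1/\varepsilon)$ for the slanting filter and for short steps. It has exact order $\varepsilon^{-2}\log^2(1/\varepsilon)$ for the flat filter with unrestricted steps. The first logarithm appears because restoration can undo a fixed amount of progress at each scale of infeasibility. The second appears because the flat rule admits a large increase in $h$ in exchange for a small decrease in $f$. Under rules R1–R3 both disappear, at the price of estimating a quantity that acts as a penalty parameter.
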